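\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Cd}{C_{\mathrm{det}}}
\newcommand{\Cf}{C_{\mathrm{fd}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathrm{E}}

\title{Adaptive Listening Can Double the Capacity of the\\
  Half-Duplex Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Fixing the listen-transmit schedule in advance is known to cost at
  most one bit per channel use on a physically degraded half-duplex
  relay channel. The cost is examined here for general discrete
  memoryless half-duplex relay channels. It is shown that the capacity
  is at most twice the deterministic-schedule capacity plus one bit,
  and that the factor two cannot be reduced. A family of channels with
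  growing alphabets is constructed on which a relay that chooses its
  listening times from its past observations comes within two bits of
  the full-duplex capacity. Codes whose schedule is deterministic, or
  is determined by the message, achieve asymptotically at most half of
  that capacity. When the relay-destination link is orthogonal, the
  same sharp factor governs the rate gained over direct transmission,
  even with independent noises. With three relays and correlated
  noises no finite factor suffices: the capacity can be arbitrarily
  large while the deterministic-schedule capacity is arbitrarily
  small.
\end{abstract}

\section{Introduction}
A half-duplex relay must decide in every time slot whether to listen or
to transmit. Many studies fix these decisions in advance
\cite{Host05}. Kramer \cite{Kramer04} observed that this is suboptimal,
because a varying schedule can convey information. Vijayakumaran, Wong
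and Lok \cite{VWL07} found the capacity of the physically degraded
half-duplex relay channel both with and without a deterministic
schedule, and the two differ by at most one bit. A one-bit bound also
holds for the single-antenna Gaussian relay channel with independent
noises \cite{CTKS13}, and a gap linear in the number of relays holds for
Gaussian networks \cite{OD10,CTKS13}. In any memoryless network with $N$
relays, fixing the schedule lowers the cut-set bound by at most $N$ bits
\cite{CTK14}. These results support the usual view that a schedule is
worth no more than its entropy. All of them rest on the cut-set bound,
which is not tight in general \cite{ARY09,EGN21}. They therefore do not
determine what a deterministic schedule costs on a general channel.

In this paper, we determine the worst-case factor. The starting point
is a difficulty raised at the end of \cite{VWL07}: a relay that does not
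decode has to derive its schedule from its raw observations. Such a
schedule turns out to have a use other than signaling. What the relay
has heard can tell it which of the coming source symbols it needs, and
it is free to transmit during all the others. Let $C$ be the capacity
and $\Cd$ the capacity under deterministic schedules. A simulation
argument gives $C\le 2\Cd+1$ for every discrete memoryless half-duplex
relay channel. Our main result is a family of such channels, indexed by
an integer $b\ge 23$, with
\[
C\ge b-1, \qquad \Cd\le \tfrac12 b+\tfrac12\log b+1 .
\]
Thus the one-bit bound fails by an unbounded amount, and the factor two
is sharp. We then obtain the same sharp factor for the gain over direct
transmission on channels with an orthogonal relay link and independent
noises. Finally, we give networks with three relays and correlated
noises for which $C\to\infty$ while $\Cd\to 0$. Each converse covers all
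codes with a deterministic schedule.

Schedules that react to channel gains known to the relay have been
studied for fading and state-dependent channels \cite{KOD14,ZS13}. Here
the channel is memoryless and the relay chooses its mode before seeing
anything of the current slot, so that mechanism is absent. Several of
our tools are borrowed. Relays that observe the destination's noise
appear in \cite{ARY09}. Random evaluations of a polynomial are the
standard Reed--Solomon fingerprint. Reading a few randomly chosen
positions of a long broadcast is the idea behind bounded-storage
cryptography \cite{Maurer92,Vadhan04}. Our converse is related to the
compression arguments used for random oracles \cite{GT00}, and
Lemma~\ref{lem:cond} is the usual existence statement for lossless
condensers \cite{CRVW02}.

\section{A Model for Adaptive and Deterministic Schedules}
We use the model of \cite{Kramer04,VWL07}. All alphabets are finite and
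logarithms are to base two.

\subsection{Channel model and codes}
The source input is $X_1$. The relay has input $X_2$, output $Y_1$ and
state $X_3\in\{l,t\}$. The destination output is $Y$. In state $l$ the
relay listens, its input is a quiet symbol $q\in\mathcal{X}_2$, and the
outputs follow a broadcast (BC) channel $p_l(y,y_1|x_1)$. In state $t$
the relay transmits, $Y_1$ is an erasure, and $Y$ follows a multiple
access channel $p_t(y|x_1,x_2)$.

A $(2^{nR},n)$ code maps a uniform message $W$ to $X_1^n$, chooses
$(X_{2i},X_{3i})$ as a function of $Y_1^{i-1}$, and estimates $W$ from
$Y^n$. The capacity $C$ is the supremum of the rates achievable with
vanishing average error probability. The schedule $X_3^n$ is
\emph{deterministic} if it is a constant sequence, and $\Cd$ is the
capacity under this restriction. A sequence of codes has a
\emph{message-determined} schedule if
$\Pr\{X_3^n\ne \mathbf{s}_n(W)\}\to0$ for some maps $\mathbf{s}_n$. The
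decode-forward codes with random schedules in \cite{Kramer04,VWL07} are
of this kind.

We will use the following fact. For any distribution of $W$, any encoder
and any relaying functions of length $n$,
\begin{equation}
I(W;Y^n)\le nC, \quad\text{and}\quad
I(W;Y^n)\le n\Cd \ \text{ if the schedule is deterministic.}
\label{eqn:block}
\end{equation}
Indeed, restarting the relay every $n$ slots creates a memoryless channel
from $W$ to $Y^n$, to which the channel coding theorem applies.

\subsection{Specialization to orthogonal channels}
A full-duplex relay channel $p_0(y,y_1|x_1,x_2)$ \cite{Cover79} induces a
half-duplex channel, in which $p_l=p_0(\cdot,\cdot|x_1,q)$ and $p_t$ is
the $Y$-marginal of $p_0$. If $\Cf$ is the full-duplex capacity, then
$\Cd\le C\le\Cf$. We call an induced channel \emph{orthogonal} if
$Y=(Y',Y'')$ and
\[
p_0(y',y'',y_1|x_1,x_2)=p(y',y_1|x_1)\,p(y''|x_2).
\]
Its direct link has capacity $C_0=\max_{p(x_1)}I(X_1;Y')$, and the cut
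around the destination gives
\begin{equation}
\Cf\le C_0+\log|\mathcal{X}_2| .
\label{eqn:fdcut}
\end{equation}
It has \emph{independent noises} if
$p(y',y_1|x_1)=p(y'|x_1)p(y_1|x_1)$.

\section{Outer Bounds on the Capacity Gain}
The following bounds are elementary. The next two sections show that the
factor two in (a) and (b) is the best possible.

\begin{theorem}\label{thm:outer}
For a discrete memoryless half-duplex relay channel:
\begin{enumerate}
\item[(a)] $C\le 2\Cd+1$.
\item[(b)] If the channel is orthogonal, then
  $C-C_0\le\Cf-C_0\le 2(\Cd-C_0)$.
\item[(c)] Every rate achievable with a message-determined schedule is at
  most $\Cd+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take any code of length $n$ and replace each slot by a pair of slots.
The relay listens in the first and transmits in the second, and the source
sends $X_{1i}$ in both. The relay computes $(X_{2i},X_{3i})$ from a
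simulated history and sends $X_{2i}$ in the second slot. It appends its
observation to the history if $X_{3i}=l$, and appends an erasure
otherwise. Let $\tilde Y^{2n}$ be the destination outputs. Keeping the
first output of pair $i$ when $X_{3i}=l$, and the second otherwise, gives
a sequence $Y^n$ with the same joint law with $W$ as in the original code.
By (\ref{eqn:block}),
\[
I(W;Y^n)\le I(W;\tilde Y^{2n})+H(X_3^n)\le 2n\Cd+n ,
\]
and Fano's inequality gives the claim.

(b) Take a full-duplex code and use pairs of slots again. In the first
slot the source sends $X_{1i}$ and the relay listens. In the second the
relay sends $X_{2i}$. The output $Y'$ of the first slot and the output
$Y''$ of the second reproduce the full-duplex channel. In the second slots
the source can send an independent message at rate $C_0$. Hence
$2\Cd\ge\Cf+C_0$.

(c) Let $R>1$, and let $\delta_n\to0$ be the probability that decoding
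fails or $X_3^n\ne\mathbf{s}_n(W)$. For at least half of the messages this
event has conditional probability at most $2\delta_n$. At least
$2^{n(R-1)-1}$ of those messages share one value $\mathbf{s}$ of
$\mathbf{s}_n$. Keep only these messages and force the relay to follow
$\mathbf{s}$. The old and new codes can be coupled to agree until the old
relay first departs from $\mathbf{s}$. So the new code has error
probability at most $2\delta_n$.
\end{proof}

\section{Achievability of the Factor Two}
\label{sec:two}
By Theorem~\ref{thm:outer}(c), a large gain requires a schedule that the
source cannot predict. In the channel below, the destination receives the
source symbol masked by one entry of a large random table. The relay sees
the table. To learn which entry was used, it needs a few symbols from the
source, and the noise decides which symbols these are.

\subsection{Channel Construction}
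Let $b\ge23$, let $\F$ be the field with $2^b$ elements, and put
\[
k=b^2,\qquad K=b^3,\qquad D=K+k=k(b+1),\qquad L=bK=b^4 .
\]
Let $\U$ be the additive group of polynomials over $\F$ of degree less
than $K$, so that $|\U|=2^L$. Fix disjoint sets
$\Xi_1,\ldots,\Xi_k\subset\F$, each of size $b+1$. A \emph{probe} is a
uniformly distributed element $T=(\tau_1,\ldots,\tau_k)$ of
$\Xi_1\times\cdots\times\Xi_k$. The \emph{address} of $u\in\U$ is
\[
u[T]=(u(\tau_1),\ldots,u(\tau_k))\in\F^k .
\]
If $u\ne u'$ agree at $c_j$ points of $\Xi_j$, then $\sum_jc_j<K$. The
inequality of arithmetic and geometric means gives
\begin{equation}
\Pr\{u[T]=u'[T]\}=\prod_{j=1}^k\frac{c_j}{b+1}
\le\Big(\frac KD\Big)^k=\Big(1+\frac1b\Big)^{-b^2}\le2^{-b}.
\label{eqn:coll}
\end{equation}
A \emph{table} is a uniformly distributed function $F:\F^k\to\U$.

The source input is $X_1=(U,B)\in\U\times\F$ and the relay input is
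$X_2\in\F\cup\{q\}$. In every slot the channel draws a fresh probe and a
fresh table, independently, and produces
\begin{equation}
Y_1=(B,T,F),\qquad Y'=U+F(U[T]),\qquad Y''=X_2 .
\label{eqn:chanA}
\end{equation}
The induced half-duplex channel is orthogonal. Since $Y'$ is uniform for
every input, $C_0=0$ and the BC component is stochastically degraded.

\begin{theorem}\label{thm:two}
For $b\ge23$, the channel (\ref{eqn:chanA}) satisfies
\[
b-1\le C\le\Cf\le\log(2^b+1),\qquad
\Cd\le\tfrac12b+\tfrac12\log b+1 .
\]
Consequently, no bound $C\le c\,\Cd+c'$ with constants $c<2$ and $c'$
holds for all discrete memoryless half-duplex relay channels, even those
with a stochastically degraded BC component.
\end{theorem}

The bound on $\Cf$ is (\ref{eqn:fdcut}). The other two bounds are proved
in the next two subsections.

\subsection{Encoding and Decoding Scheme}
\label{sec:scheme}
Time is divided into frames of $D+1$ slots. Each frame has an opening slot
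and then one slot for each point $\xi\in\Xi_1\cup\cdots\cup\Xi_k$. A
message $u\in\U$ is sent in each frame as follows.
\begin{enumerate}
\item In the opening slot the source sends $U=u$ and the relay listens.
  The relay obtains $(T,F)$ and the destination obtains $u+F(u[T])$.
\item In slot $\xi$ the source sends $B=u(\xi)$. The relay listens only in
  the $k$ slots $\tau_1,\ldots,\tau_k$ named by the opening probe. At the
  end of the frame it knows $u[T]$, and hence the mask $F(u[T])$.
\item In the other $D-k=K$ slots the relay transmits the $K$ coefficients
  of the mask of the previous frame. The destination reads the non-quiet
  symbols in order and subtracts that mask.
\end{enumerate}
Unspecified inputs are set to zero, and one extra frame delivers the last
mask. There are no decoding errors, so
\[
C\ge\frac{L}{D+1}=\frac{b^4}{b^3+b^2+1}\ge b-1 .
\]
The schedule of this code is independent of the message. Its entropy is at
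most $\log(b+1)/(b+1)$ bits per slot, which vanishes as $b$ grows.

\subsection{Converse for Deterministic Schedules}
We show that if the destination can decode, then the relay must know
nearly the whole message. Otherwise many messages would be plausible to
the relay. Its single transmission would have to unmask all of them, and
would thereby describe too many table entries. The next lemma makes this
precise. A \emph{copy} of $W$ given $O$ is a conditionally independent
sample from the law of $W$ given $O$.

\begin{lemma}\label{lem:copy}
Let $W,G,F^m$ be jointly distributed finite random variables, where
$F_1,\ldots,F_m$ are independent tables, and put $O=(G,F^m)$. Let
$U_1,\ldots,U_m\in\U$ be functions of $W$ and let the probes
$T_1,\ldots,T_m$ be functions of $G$. For a fixed map
$\varphi:\U^2\to\U$, define
\[
A_i=U_i[T_i],\qquad P_i=F_i(A_i),\qquad S_i=\varphi(U_i,P_i).
\]
Assume the following.
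\begin{enumerate}
\item[(i)] $P^m$ is a function of $(W,S^m,G)$.
\item[(ii)] If $U_i'$ and $A_i'$ are computed from a copy $W'$ of $W$
  given $O$, then $\Pr\{U_i\ne U_i',\,A_i=A_i'\}\le\gamma$ for every $i$.
\end{enumerate}
Then for every integer $r\ge1$,
\begin{equation}
H(W|O)\le H(W|S^m,G)+\frac{I(F^m;G)}{r}
+m\Big(\log r+\frac{rL\gamma}{2}\Big).
\label{eqn:copy}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf{W}=(W^{(1)},\ldots,W^{(r)})$ be conditionally independent
copies of $W$ given $O$. Compute $U_i^{(j)},A_i^{(j)},S_i^{(j)}$ from
$(W^{(j)},O)$, and let $\mathbf{S}$ collect all the $S_i^{(j)}$. Each pair
$(W^{(j)},O)$ has the law of $(W,O)$. Since $\mathbf{S}$ is a function of
$(\mathbf{W},O)$,
\begin{eqnarray}
H(F^m|G)+rH(W|O)&=&H(F^m,\mathbf{W},\mathbf{S}|G)\nonumber\\
&\le&H(\mathbf{S})+rH(W|S^m,G)+H(F^m|\mathbf{W},\mathbf{S},G).
\label{eqn:chain}
\end{eqnarray}
Let $N_i$ be the number of distinct values among
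$U_i^{(1)},\ldots,U_i^{(r)}$, and $N_i^*$ the number of distinct values
among $A_i^{(1)},\ldots,A_i^{(r)}$.

Copies with equal $U_i$ have equal $S_i$. So
$(S_i^{(1)},\ldots,S_i^{(r)})$ is specified by a partition of
$\{1,\ldots,r\}$ into $N_i$ cells and one element of $\U$ for each cell.
There are at most $r^r$ partitions, and therefore
\[
H(\mathbf{S})\le mr\log r+L\sum_i\E N_i .
\]
By (i), the triple $(\mathbf{W},\mathbf{S},G)$ determines $N_i^*$ distinct
addresses of the table $F_i$ together with the entries stored there.
Counting the remaining entries gives
\[
H(F^m|\mathbf{W},\mathbf{S},G)\le H(F^m)-L\sum_i\E N_i^* .
\]
Finally, $N_i-N_i^*$ is at most the number of unordered pairs of copies
with different $U_i$ and equal $A_i$. By (ii),
$\E(N_i-N_i^*)\le r^2\gamma/2$. Substituting these bounds in
(\ref{eqn:chain}) and dividing by $r$ gives (\ref{eqn:copy}).
\end{proof}

Now consider $(2^{nR},n)$ codes for (\ref{eqn:chanA}) with deterministic
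schedules and vanishing error probability. Suppose that the relay listens
in $m$ slots, and label these $1,\ldots,m$. Let $J$ collect the relay
inputs in the other slots. The whole sequence of outputs $Y'$ is
independent of $W$, so Fano's inequality gives
\begin{equation}
nR\le H(J)+o(n)\le(n-m)\log(2^b+1)+o(n).
\label{eqn:A1}
\end{equation}

Apply Lemma~\ref{lem:copy} with $G=(B^m,T^m,J)$ and $S_i=U_i+P_i$.
Condition (i) holds because $P_i=S_i-U_i$. Since the schedule is
deterministic, $B^m$ is a function of $W$ alone. Also, $(T^m,F^m)$ is
independent of $W$, and $J$ is a function of $(B^m,T^m,F^m)$. The law of
$W$ given $O$ is therefore its law given $B^m$. Thus the pair $(W,W')$ is
independent of $T^m$, and (\ref{eqn:coll}) gives (ii) with
$\gamma=2^{-b}$. Moreover,
\[
H(W|O)=H(W|B^m)\ge nR-mb,\qquad I(F^m;G)\le H(J)\le n(b+1).
\]
The outputs $Y'$ in the transmit slots are independent of $(W,S^m,J)$,
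because their tables are never observed. Hence
$H(W|S^m,G)\le H(W|Y^n)=o(n)$. With $r=b$, (\ref{eqn:copy}) becomes
\begin{equation}
nR\le mb+n\Big(\log b+1+\frac1b+b^52^{-b-1}\Big)+o(n).
\label{eqn:A2}
\end{equation}
For $b\ge23$ we have $1/b+b^52^{-b-1}+\log(1+2^{-b})<1$. Adding
(\ref{eqn:A1}) and (\ref{eqn:A2}) therefore gives $2R\le b+\log b+2$. This
completes the proof of Theorem~\ref{thm:two}. \qed

\medskip
By Theorem~\ref{thm:outer}(c), message-determined schedules are also
limited to $b/2+O(\log b)$ on this channel. If $Y'$ in (\ref{eqn:chanA})
is replaced by independent uniform noise, both marginals of the BC
component are unchanged and the channel becomes physically degraded. Its
capacity is then $b/2+O(1)$ by \cite{VWL07}.

\section{Channels with Independent Noises}
The previous construction uses correlation between the two outputs of the
BC component. We now show that the factor two in
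Theorem~\ref{thm:outer}(b) is sharp without it. In fact the destination
will receive both of its signals without noise.

\subsection{Channel Construction}
Keep the notation of Section~\ref{sec:two}. Let $b$ be a sufficiently
large multiple of four, and put $\epsilon=2^{-b/4}$ and $s=\epsilon2^L$.
We need a family of hash functions that is small enough for the relay to
name one of them in a single slot.

\begin{lemma}\label{lem:cond}
There are maps $\psi_\sigma:\U^2\to\U$, $\sigma\in\F$, such that for
uniform $\sigma$ and every $\mathcal{S}\subset\U^2$ with
$|\mathcal{S}|\le s$,
\[
\E|\psi_\sigma(\mathcal{S})|\ge(1-2\epsilon)|\mathcal{S}| .
\]
\end{lemma}

\begin{proof}
Choose all values of all maps independently and uniformly. For a set of
size $j\le s$, reveal its $2^bj$ hash values one at a time. Each repeats
an earlier value of the same map with conditional probability at most
$\epsilon$. By the Chernoff bound, there are more than $2\epsilon2^bj$
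repeats with probability at most $\exp(-\epsilon2^bj/3)$. There are at
most $2^{2Lj}$ sets of size $j$, and
$\sum_{j\ge1}\big(2^{2L}\exp(-2^{3b/4}/3)\big)^j<1$ for large $b$.
\end{proof}

Fix such maps. The source input is $X_1=(U,V,B)\in\U\times\U\times\F$, and
$X_2\in\F\cup\{q\}$. In every slot the channel draws a uniform
$\sigma\in\F$, a probe $T$ and a table $F$, independently. It sets
$Z=\psi_\sigma(U,V)+F(U[T])$ and produces
\begin{equation}
Y_1=(B,\sigma,T,F,Z),\qquad Y'=U,\qquad Y''=X_2 .
\label{eqn:chanB}
\end{equation}
This channel is orthogonal with independent noises, and $C_0=L$.

\begin{theorem}\label{thm:indep}
For all sufficiently large multiples $b$ of four, the channel
(\ref{eqn:chanB}) satisfies
\[
b-1\le C-C_0\le\Cf-C_0\le\log(2^b+1),\qquad
\Cd-C_0\le\tfrac12b+2\log b+1 .
\]
In particular, among orthogonal channels with independent noises, $C-\Cd$
is unbounded and the factor two in $C-C_0\le2(\Cd-C_0)$ cannot be reduced.
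\end{theorem}

\subsection{Encoding and Decoding Scheme}
Use the frames of Section~\ref{sec:scheme} with one more transmit slot, so
that a frame has $D+2$ slots. In every slot $U$ carries $L$ fresh uniform
bits. In the opening slot, $V$ is independent of these and uniform on a
fixed set $\mathcal{V}\subset\U$ of size $s$. Let $(u,v)$ be the pair sent
in that slot.

As before, the source sends the evaluations of $u$ and the relay listens
to $k$ of them. It can then subtract the mask from $Z$. In the $K+1$
transmit slots of the next frame it sends $\psi_\sigma(u,v)$ and $\sigma$.
The destination knows $u$, and it declares the first element of
$\mathcal{V}$ with the received hash value. By Lemma~\ref{lem:cond}
applied to $\{u\}\times\mathcal{V}$, it is correct with probability at
least $1-2\epsilon$. Fano's inequality and (\ref{eqn:block}), applied over
many frames, give
\[
C\ge L+\frac{(1-2\epsilon)(L-b/4)-1}{D+2}\ge L+b-1
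\]
for large $b$. The bound on $\Cf$ is again (\ref{eqn:fdcut}).

\subsection{Converse for Deterministic Schedules}
The relay now learns about the message through $Z$, which depends on the
probe. Condition (ii) of Lemma~\ref{lem:copy} therefore needs a new proof.

\begin{lemma}\label{lem:post}
Let $X=(U,V)$ have any pmf $\mu$ on $\U^2$ and be independent of
$(\sigma,T,F)$. Let $X'=(U',V')$ be a copy of $X$ given $(\sigma,T,F,Z)$.
Then
\[
\Pr\{U\ne U',\ U[T]=U'[T]\}\le9\epsilon .
\]
\end{lemma}

\begin{proof}
For each value of $T$, split $\U^2$ into classes according to the address
$u[T]$. Call a class \emph{heavy} if its mass exceeds $\epsilon^3$, and
\emph{light} otherwise. We set aside three unlikely events.

First, write $\mu(u)$ for the marginal of $U$, and mark in each class one
value of $u$ of largest mass. If a class $\mathcal{K}$ has unmarked mass
$\rho$, then $\rho\,\mu(\mathcal{K})\le\sum\mu(u)\mu(u')$, where the sum
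is over ordered pairs of distinct $u,u'$ in that class. Sum over the heavy
classes and average over $T$. By (\ref{eqn:coll}), the probability that
$X$ lies in a heavy class with $U$ unmarked is at most
$2^{-b}/\epsilon^3=\epsilon$.

Second, order each class by nonincreasing $\mu$ and cut it into
consecutive groups of $s$ elements. The groups do not depend on $\sigma$.
Call an element a \emph{leader} if no earlier element of its group has the
same value under $\psi_\sigma$. By Lemma~\ref{lem:cond}, the first $j$
elements of a group contain at most $2\epsilon j$ non-leaders on average
over $\sigma$. If the masses in the group are $w_1\ge\cdots\ge w_s$ and
$w_{s+1}=0$, the expected mass of its non-leaders is at most
\[
\sum_{j=1}^s(w_j-w_{j+1})\,2\epsilon j=2\epsilon\sum_{j=1}^sw_j .
\]
So $X$ is a non-leader with probability at most $2\epsilon$.

Third, let $\pi(z)=\Pr\{Z=z|\sigma,T,F\}$. Since $Z$ takes at most $2^L$
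values, the event $\pi(Z)<\epsilon2^{-L}$ has probability at most
$\epsilon$.

The first two events for $X$, the same two for $X'$, and the third event
have total probability at most $7\epsilon$. Suppose that none of them
occurs, that $U\ne U'$, and that $U[T]=U'[T]$. Only one of $U,U'$ can be
marked, so the common class is light. The elements $X$ and $X'$ produce
the same $Z$ with the same mask, so $\psi_\sigma(X)=\psi_\sigma(X')$. They
are distinct leaders and hence lie in different groups. At least one of
them is outside the first group of the class.

Fix $(X,\sigma,T,F)$ with $X$ in a light class and
$\pi(Z)\ge\epsilon2^{-L}$. Then $X'$ takes each value $x'$ consistent with
$Z$ with probability $\mu(x')/\pi(Z)$. Every group of the class has at
most one leader with hash value $\psi_\sigma(X)$. For a group other than
the first, this leader has at most $1/s$ times the mass of the preceding
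group. Thus $X'$ is such a leader outside the first group with probability
at most
\[
\frac{\epsilon^3}{s\,\pi(Z)}\le\epsilon .
\]
The same holds with $X$ and $X'$ exchanged, and the total is $9\epsilon$.
\end{proof}

Consider reliable $(2^{nR},n)$ codes for (\ref{eqn:chanB}) with
deterministic schedules, and define $m$ and $J$ as before. Bounding the
entropy of $Y^n$ gives
\begin{equation}
nR\le nL+(n-m)\log(2^b+1)+o(n).
\label{eqn:B1}
\end{equation}
Let $\Theta$ collect the inputs $B$ in the listening slots and the inputs
$U$ in the transmit slots. It is a function of $W$, and
$H(\Theta)\le mb+(n-m)L$. Apply Lemma~\ref{lem:copy} with
\[
G=(\Theta,\sigma^m,T^m,Z^m,J),\qquad S_i=U_i .
\]
Condition (i) holds because $P_i=Z_i-\psi_{\sigma_i}(U_i,V_i)$. For (ii),
note that $J$ is a function of the rest of $O$. Fix $i$, and condition on
$\Theta$ and on $(\sigma_j,T_j,F_j,Z_j)$ for all $j\ne i$. The triple
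$(\sigma_i,T_i,F_i)$ is independent of these variables and $W$ taken
together. So Lemma~\ref{lem:post} applies with $\mu$ the conditional law
of $(U_i,V_i)$, and gives $\gamma=9\epsilon$.

The pair $(S^m,G)$ determines $Y^n$, so $H(W|S^m,G)=o(n)$. Since
$W,\sigma^m,T^m,F^m$ are independent,
\begin{eqnarray*}
I(W;O)&\le&H(\Theta,Z^m)\ \le\ nL+mb,\\
I(F^m;G)&\le&H(Z^m,J)\ \le\ nL .
\end{eqnarray*}
With $r=L=b^4$, (\ref{eqn:copy}) becomes
\begin{equation}
nR\le nL+mb+n\big(1+4\log b+\tfrac92b^8\epsilon\big)+o(n).
\label{eqn:B2}
\end{equation}
Averaging (\ref{eqn:B1}) and (\ref{eqn:B2}) gives
$R\le L+b/2+2\log b+1$ for large $b$. This completes the proof of
Theorem~\ref{thm:indep}. \qed

\section{One Relay vs. Three Relays}
The model extends to a memoryless network with one source, one destination
and several relays. In each slot, each relay either sends its quiet symbol
and observes its output, or sends any symbol and observes an erasure. Its
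choice is a function of its own past observations. For $\Cd$, all the
schedules must be deterministic.

The simulation in Theorem~\ref{thm:outer}(a) works because the destination
is the only node that has to be told the simulated schedule. A second
relay may need it as well, and may have no way to learn it. The loss is
then unlimited.

\begin{theorem}\label{thm:net}
For every integer $a\ge1$ there is a discrete memoryless network with
three half-duplex relays, and with correlated noises, for which
$C\ge a/3$ and $\Cd\le1/a$.
\end{theorem}

\begin{proof}
Put $d=a^2$ and $\mathcal{G}=\F_2^{da}$. Call the relays the
\emph{holder}, the \emph{selector} and the \emph{adder}. The source sends
$X_1\in\mathcal{G}$. The holder sends $X_H\in\mathcal{G}$ and the adder
sends $X_A\in\F_2^a$, each with quiet symbol $0$. The selector sends
$X_S\in\mathcal{G}\cup\{q\}$, with quiet symbol $q$. In every slot the
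network draws, independently and uniformly,
\[
\Phi=(\Phi(1),\ldots,\Phi(d))\in\mathcal{G}^d,\qquad
\Lambda\in\F_2^d\setminus\{0\},\qquad Z\in\mathcal{G}.
\]
Let $P=\sum_j\Lambda(j)\Phi(j)$. Let $\tilde Z=Z$ if $X_S\ne q$, and
$\tilde Z=0$ otherwise. The outputs of the relays, when they listen, and
of the destination are
\[
Y_H=\Phi,\qquad Y_S=(\Lambda,X_H+Z),\qquad Y_A=Z,\qquad
Y=(X_1+P,\,X_S,\,X_A,\,\tilde Z).
\]

\emph{Achievability.} Use frames of $2d+1$ slots.
\begin{enumerate}
\item In the opening slot all relays listen and the source sends a message
  in $\mathcal{G}$. Below, $\Phi$, $\Lambda$ and $P$ refer to this slot.
\item In slot $j=1,\ldots,d$ the holder sends $\Phi(j)$ and the adder
  listens. The selector listens if $\Lambda(j)=1$, and sends the non-quiet
  symbol $0$ otherwise. The destination learns
  $\sum_j\tilde Z_j=\sum_{j:\Lambda(j)=0}Z_j$.
\item In the last $d$ slots the adder sends $\sum_jZ_j$, $a$ bits at a
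  time, and the selector sends $\sum_{j:\Lambda(j)=1}(\Phi(j)+Z_j)$.
\end{enumerate}
The three sums add up to $P$, so the destination recovers the message
without error. Hence $C\ge da/(2d+1)\ge a/3$.

\emph{Converse.} Fix a code of length $n$ with deterministic schedules.
Put $M_i=X_{Hi}+Z_i$ if the selector listens in slot $i$, and $M_i=Z_i$
otherwise. Let $G=(M^n,X_A^n)$. The holder's inputs depend only on
$\Phi^n$, the adder's inputs depend only on $Z^n$, and the selector's
schedule is constant. Thus $G$ is a function of $(\Phi^n,Z^n)$, and $W$,
$\Lambda^n$ and $(G,\Phi^n)$ are independent. Since $M^n$ is uniform given
$\Phi^n$,
\[
H(\Phi^n|G)\ge H(\Phi^n)-H(X_A^n)\ge nd^2a-na .
\]

For each slot, draw an independent uniformly random ordered basis of
$\F_2^d$. For each $j$, the sequence of $j$th basis vectors has the law of
$\Lambda^n$, and it defines a sequence of masks in the same way that
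$\Lambda^n$ defines $P^n$. Given the bases, these $d$ mask sequences
determine $\Phi^n$. Subadditivity of entropy gives
$H(\Phi^n|G)\le d\,H(P^n|G,\Lambda^n)$, and so
\[
H(P^n|G,\Lambda^n)\ge nda-\frac{na}{d}.
\]

The selector's observations are functions of $(\Lambda^n,M^n)$, and hence
so are $X_S^n$ and $\tilde Z^n$. Therefore $Y^n$ is a function of
$(X_1^n+P^n,G,\Lambda^n)$, and
\[
I(W;Y^n)\le I(W;X_1^n+P^n|G,\Lambda^n)
\le nda-H(P^n|G,\Lambda^n)\le\frac{na}{d}.
\]
By Fano's inequality, $\Cd\le a/d=1/a$.
\end{proof}

The proof is unchanged if the holder and the adder are merged into one
full-duplex relay. In that case $G$ is still a function of $(\Phi^n,Z^n)$,
and $M^n$ is still uniform given $\Phi^n$ because each $Z_i$ is fresh. So
a single half-duplex relay can cause an unlimited loss when one
full-duplex relay is also present.

\section{Remaining Cases and the Gaussian Channel}
Correlated noises are necessary in Theorem~\ref{thm:net}. If all outputs
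of a network with $N$ relays are conditionally independent given the
inputs, then $C\le(N+1)\Cd$. To see this, repeat every slot $N+1$ times.
Let relay $j$ alone listen in repetition $j$, and let no relay listen in
the last repetition. Every node that is not listening sends its input of
the original slot, which may be quiet. A relay keeps its observation only
if it would have listened, and the destination keeps its last output. The
kept outputs have the original joint law. We do not know whether a finite
factor exists for exactly two half-duplex relays with correlated noises.

The channels in this paper were built to be extremal, and their alphabets
grow very quickly with the rate. They do not indicate a large gain for the
single-antenna Gaussian relay channel with independent noises, where a
deterministic schedule is within one bit of capacity \cite{CTKS13}. We
leave open whether a schedule that depends on the relay's noise can
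strictly outperform every message-determined schedule on that channel.

\end{document}
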